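# The stochastic complexity of large spin models: Must simple models be localized?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sub-complete spin model with $m$ interactions has stochastic complexity $c_{\mathcal M}=-\frac m2\log m+O(m)$. Beretta et al. conjectured that low complexity reflects localization of the interactions. We prove an inverse theorem of this kind for all spin models with one free parameter per interaction. If $c_{\mathcal M}\le-\frac m2\log m+Dm$ with $D\ge0$, then all but $\epsilon m$ interactions lie in at most $t=e^{O((D+1)/\epsilon)}$ sub-complete models, each of rank at most $\log_2m+t$. Conversely, every model contained in such a union has $c_{\mathcal M}\le-\frac m2\log m+O(t^2m)$. We also show that short loops are not needed for simplicity at leading order. An explicit family with no loops of length three or four has $c_{\mathcal M}=-\frac m2\log m+O(m(\log\log m)^2)$, and its second term is at least $\frac m2\log\log m-O(m)$. The same upper bound holds with high probability for random models on $n$ spins that keep each interaction with probability at least $2^{-n/2}$.

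---

A preference for simple models helps inference only if simple models can be recognized. Minimum Description Length assigns a precise complexity to each model, the logarithm of its Fisher volume [1]. This volume can rarely be computed, so one would like to read it from the arrangement of the interactions.

Beretta, Battistin, de Mulatier, Mastromatteo and Marsili [2] began this programme for spin models. From exact formulas and a classification of all models on four spins, they proposed that simple models have few independent operators, have short and overlapping loops, and resemble complete models on a small set of spins. This picture led to inference with minimally complex models [3,4].

The general estimates that we know of do not establish it. Fisher volumes have been bounded from above by counting subsets of states or inputs [5,6], and from below by the volume of the marginal polytope [7]. Neither bound says which interactions a simple model must contain.

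Here we ask what low complexity forces, and how low it must be before short loops appear. We answer the first question, up to an arbitrarily small fraction of the interactions, for models within a constant per parameter of the sub-complete value. For the second, we locate the threshold between orders $\log\log m$ and $(\log\log m)^2$ per parameter. The proofs are in the Appendix.

### Spin models and their loops

An operator $\phi^\mu(s)=\prod_{i\in\mu}s_i$ on $s\in\{\pm1\}^n$ is labelled by a vector $\mu\in\mathbb F_2^n$. A model is a set $\mathcal M$ of $m\ge1$ nonzero vectors, with distributions

$$p_g(s)=\frac1{Z(g)}\exp\sum_{\mu\in\mathcal M}g^\mu\phi^\mu(s),\qquad g\in\mathbb R^m .$$

We use the terminology of [2]. A *loop* is a subset of $\mathcal M$ with sum zero. The *rank* $n_A$ of $A\subseteq\mathcal M$ is the dimension of its span. A *sub-complete model* of rank $r$ consists of the nonzero vectors of an $r$-dimensional subspace. After a gauge transformation, that is, a change of basis of $\mathbb F_2^n$, it is the model with all interactions among $r$ spins.

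### Excess complexity

Let $\mathbb J=\nabla^2\log Z$ be the Fisher matrix. The stochastic complexity and its *excess* per parameter are

$$c_{\mathcal M}=\log\int\sqrt{\det\mathbb J(g)}\,dg,\qquad \Delta(\mathcal M)=\frac{c_{\mathcal M}}m+\frac12\log m .$$

By the formulas of [2], $\Delta\to\frac12\log(2\pi e)$ for large sub-complete models, while $\Delta=\frac12\log m+\log\pi$ for independent operators. Throughout, $C$ denotes a positive absolute constant that may change from line to line.

## What does low complexity force?

### Delocalization has a price

Give a nonempty $A\subseteq\mathcal M$ the cost

$$\chi(A)=\frac m{|A|}\,\big(n_A+1-\log_2|A|\big)\ \ge1 .$$

The cost is small when $A$ is a large part of the model and fills much of its own span. The *delocalization* of the model is the gauge invariant

$$\Lambda(\mathcal M)=\min\sum_i\frac{|A_i|}m\log\chi(A_i),$$

where the minimum runs over partitions $\{A_i\}$ of $\mathcal M$. If $\mathcal M$ has $L_4$ loops of length four, put

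$$\kappa(\mathcal M)=\frac{m^3}{24L_4+3m^2-2m}\in[1,m].$$

The denominator counts ordered quadruples in $\mathcal M$ with sum zero.

**Theorem 1.** *Every spin model satisfies*

$$\Delta(\mathcal M)\ge\frac{\Lambda(\mathcal M)}{28}-C,\qquad\qquad\Delta(\mathcal M)\ge\frac12\log\log\big(e\,\kappa(\mathcal M)\big)-C .$$

The first inequality is optimal up to the constant factor. For $t$ independent complete blocks of rank $b$, additivity gives $\Delta=\frac12\log t+O(1)$. A set $A$ meeting $u$ blocks has $|A|\le u2^b$ and $n_A+1-\log_2|A|\ge u-\log_2u\ge u/3$. Hence $\Lambda=\log t+O(1)$.

### A few sub-complete models contain almost everything

**Theorem 2.**

*(a) Suppose $\Delta(\mathcal M)\le D$ and $0<\epsilon<1$, and put $t=e^{28(D+C)/\epsilon}$. Then all but $\epsilon m$ operators of $\mathcal M$ lie in a union of at most $t$ sub-complete models, each of rank at most $\log_2m+t$.*

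*(b) If all of $\mathcal M$ lies in such a union, for some $t\ge1$, then $\Delta(\mathcal M)\le Ct^2$.*

Thus, up to deleting an arbitrarily small fraction of the operators, bounded excess is equivalent to being covered by boundedly many sub-complete models of size $O(m)$. The pieces may overlap, and the model need not contain any of them entirely.

Part (a) remains informative when the excess grows. If $c_{\mathcal M}=-(\frac12+o(1))m\log m$, then in a suitable gauge all but $o(m)$ interactions involve a common set of only $m^{o(1)}$ spins.

## Are short loops necessary?

### Evenly spread models

For $\Theta\ge1$, call $\mathcal M$ *$\Theta$-even* if every nonzero vector is the sum of at most $\Theta(m+1)^2/2^n$ ordered pairs from $\mathcal M\cup\{0\}$. The pairwise sums of such a model have no preferred value.

**Theorem 3.** *Every $\Theta$-even model on $n$ spins satisfies*

$$\Delta(\mathcal M)\le2\log\Theta+C\log^2(2n).$$

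*Its marginal polytope $\mathcal F=\operatorname{conv}\{(\phi^\mu(s))_{\mu\in\mathcal M}\}$ has at most $\exp\big(2m\log\Theta+Cm\log^2(2n)\big)$ faces.*

For comparison, counting subsets of states gives only $\Delta=O(\log(2^n/m)+1)$, and general $0/1$-polytopes of dimension $m$ can have $m^{(1-o(1))m}$ facets [8].

### An explicit family and random models

Let $n=2b$ with $b\ge2$, and take the model underlying the double-error-correcting BCH code,

$$\mathcal M=\{(x,x^3):x\in\mathbb F_{2^b},\ x\neq0\},\qquad m=2^b-1 .$$

The equations $x+y=u\ne0$ and $x^3+y^3=v$ determine $xy=(u^3+v)/u$, and hence the pair $\{x,y\}$. The model is therefore $2$-even and has no loop of length three or four. A sub-complete model with $q$ operators contains at most $\sqrt{2q}$ of its operators. Since $\kappa\ge m/3$, Theorems 1 and 3 give

$$\frac12\log\log m-C\ \le\ \Delta(\mathcal M)\ \le\ C(\log\log m)^2 .$$

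Next, keep each operator independently with probability $q\ge2^{-n/2}$. The number of ordered pairs with a given nonzero sum is dominated by $2\,\mathrm{Bin}(2^{n-1},q^2)+2$. Chernoff's inequality and a union bound show that the model is $Cn$-even with probability $1-o(1)$. In that event,

$$c_{\mathcal M}=-\frac m2\log m+O\big(m(\log\log m)^2\big).$$

### Summary

Bounded excess forces most operators into a few sub-complete models. Excess below $\frac12\log\log m-C$ forces loops of length four. At excess of order $(\log\log m)^2$, loops of length three and four can be entirely absent. All these values are small compared with the excess of independent spins.

## Conclusion

The localization picture of [2] describes the models whose complexity is within $O(m)$ of the sub-complete value. The leading term $-\frac m2\log m$ is shared by a much wider class. We have not determined the exact threshold for short loops or the best dependence on $t$ in Theorem 2(b). Our results also do not determine the complexity of much sparser random models.

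---

# Supporting Information Appendix

## SI-0. General framework

### Notation

Let $\mathcal S=\{\pm1\}^n$, $Q=2^n$, $d=m+1$, $\phi=(\phi^\mu)_{\mu\in\mathcal M}$ and $a_s=(1,\phi(s))$. We identify $f\in\mathbb R^d$ with the function $f(s)=f\cdot a_s$. The uniform average over $\mathcal S$ is $\langle\cdot\rangle$. Orthogonality of the operators gives $|f|^2=\langle f^2\rangle\le\|f\|_\infty^2$.

For a $d$-subset $S\subseteq\mathcal S$, put $D_S=|\det(a_s)_{s\in S}|$. The Cauchy–Binet formula gives

$$\det\mathbb J(g)=\sum_SD_S^2\prod_{s\in S}p_g(s).\tag{1}$$

If $D_S\neq0$, then $g\mapsto q=p_g(\cdot\mid S)$ is a diffeomorphism onto the open simplex, with Jacobian $D_S\prod q_s$. Hence, for $\beta_s>0$,

$$\int D_S\prod_{s\in S}q_s^{\beta_s}\,dg=\frac{\prod_s\Gamma(\beta_s)}{\Gamma(\sum_s\beta_s)}.\tag{2}$$

These formulas apply to any $l$-dimensional exponential family on $\mathcal S$, with any positive base measure. Since $p_g(s)\le q_s$, its Fisher volume is at most

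$$\binom Q{l+1}\frac{\pi^{(l+1)/2}}{\Gamma((l+1)/2)}\le CQ^{l+1}.\tag{3}$$

### Results used without proof

* **Rogers–Shephard [9].** A convex body $K\subset\mathbb R^l$ containing $0$ has $\operatorname{vol}\operatorname{conv}(K\cup-K)\le2^l\operatorname{vol}K$.
* **Bourgain–Milman [10].** A symmetric convex body has $\operatorname{vol}K\operatorname{vol}K^\circ\ge(Cl)^{-l}$.
* **Urysohn's inequality and its polar counterpart [11].** If the support function of a symmetric convex body has spherical mean $\omega$, then $\operatorname{vol}K/\operatorname{vol}K^\circ\le\omega^{2l}$.
* **Balog–Szemerédi–Gowers [12] combined with polynomial Freiman–Ruzsa [13].** Suppose a nonempty $S\subseteq\mathbb F_2^n$ has at least $|S|^3/K$ ordered quadruples with sum zero, where $K\ge2$. Then some subgroup of size at most $|S|$ has a coset containing at least $K^{-C}|S|$ points of $S$.
* **Chang's lemma [14].** If $S$ has density $\alpha$ in $\mathbb F_2^l$, the characters whose average on $S$ has modulus at least $\delta$ span a space of dimension at most $C\delta^{-2}\log(2/\alpha)$.

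## SI-1. Loops and the volume of the marginal polytope

We test bounded Hamiltonians against a random Riesz product and control its nonlinear terms in mean square. Wengiel [15] uses this mechanism, with a coupling of the coefficients, for the small ball problem of the Brownian sheet; see also [16]. In our setting the nonlinear terms come from loops.

### A coupling with independent signs

The map $g\mapsto\nabla\log Z$ is a diffeomorphism onto the interior of $\mathcal F$. Its Jacobian $\det\mathbb J$ is at most $1$ by Hadamard's inequality. The polar of $\operatorname{conv}(\mathcal F\cup-\mathcal F)$ is $B=\{g:\|g\cdot\phi\|_\infty\le1\}$, and $0\in\mathcal F$. Therefore

$$e^{c_{\mathcal M}}\ge\operatorname{vol}\mathcal F\ge(Cm)^{-m}/\operatorname{vol}B .$$

Let $X$ be uniform on $B$, so that $|X|\le1$, and order its coordinates. Let $\varepsilon_\mu$ be the sign of $X_\mu$ minus its conditional median given the earlier coordinates. These signs are independent and uniform. Put

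$$z_\mu=\sqrt m\,\mathbb E[\varepsilon_\mu X_\mu].$$

Then $z_\mu/\sqrt m$ is the mean absolute deviation from the conditional median, and $\sum z_\mu^2\le m$.

A real variable with mean absolute value $a$ has entropy at most $\log(2ea)$. The chain rule gives $\log\operatorname{vol}B\le\sum_\mu\log(2ez_\mu/\sqrt m)$. As $\sum\log^+z_\mu\le m$, we obtain

$$\Delta\ge\frac1m\sum_\mu\log^+\frac1{z_\mu}-C.\tag{4}$$

### The loop inequality

For $A\subseteq\mathcal M$, let $\rho_A=\frac1m\sum_{\mu\in A}\phi^\mu$.

**Lemma 1.** *For $0<\beta\le\sqrt m$,*

$$\frac\beta m\sum_{\mu\in A}z_\mu\le1+\mathcal E,\qquad\mathcal E^2=m\big\langle\rho_{\mathcal M}\,(e^{\beta^2\rho_A}-1-\beta^2\rho_A)\big\rangle .$$

*Proof.* Put $\gamma=\beta/\sqrt m$ and $R=\prod_{\mu\in A}(1+\gamma\varepsilon_\mu\phi^\mu)$. Since $R\ge0$ and $\mathbb ER(s)=1$, we have $\mathbb E\langle R\;X\cdot\phi\rangle\le1$. Expanding the product,

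$$\langle R\phi^\mu\rangle=\gamma\varepsilon_\mu1_A(\mu)+e_\mu,\qquad e_\mu=\sum_{\substack{I\subseteq A,\ |I|\ge2\\ \sum I=\mu}}\gamma^{|I|}\prod_{\nu\in I}\varepsilon_\nu .$$

The products of signs are orthonormal. There are at most $m^{j+1}\langle\rho_{\mathcal M}\rho_A^j\rangle/j!$ pairs $(\mu,I)$ with $\mu\in\mathcal M$ and $|I|=j$. Thus $\mathbb E|e|^2\le\mathcal E^2$, and $|\mathbb E\,X\cdot e|\le\mathcal E$. ∎

Take $A=\mathcal M$. We have $\langle\rho_{\mathcal M}^2\rangle=1/m$ and $\langle\rho_{\mathcal M}^4\rangle=1/(\kappa m)$. By Cauchy–Schwarz,

$$\mathcal E^2\le e^{\beta^2}m\langle|\rho_{\mathcal M}|^3\rangle\le e^{\beta^2}\kappa^{-1/2}.$$

With $\beta^2=\frac12\log(e\kappa)\le m$, the mean of the $z_\mu$ is at most $3/\beta$. Jensen's inequality and (4) prove the second inequality of Theorem 1.

## SI-2. Extracting sub-complete models

### One piece

The passage from Fourier bias to a subgroup below follows the approximate duality arguments of [17].

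**Lemma 2.** *If $1\le\beta\le\sqrt m$ and $\sum_{\mu\in A}z_\mu>3m/\beta$, then some nonempty $A'\subseteq A$ has $\chi(A')\le C\beta^{14}$.*

*Proof.* Put $\delta=\beta^{-4}$. Where $|\rho_A|\le\delta$, we have $0\le e^{\beta^2\rho_A}-1-\beta^2\rho_A\le|\rho_A|$. Also $m\langle|\rho_{\mathcal M}\rho_A|\rangle\le1$. Lemma 1 gives

$$4<\mathcal E^2\le1+e^{\beta^2}\frac mQ\,\#\{s:|\rho_A(s)|>\delta\}.$$

Hence there is a set $S$ of at least $e^{-\beta^2}Q/m$ states on which $\rho_A$ has constant sign and modulus above $\delta$.

View $\mathcal S$ as $\mathbb F_2^n$, and let $E(S)$ count the zero-sum quadruples of $S$. Hölder's inequality and orthogonality give

$$\delta|S|\le\frac1m\sum_{\mu\in A}\Big|\sum_{s\in S}\phi^\mu(s)\Big|\le\Big(\frac{Q\,E(S)}m\Big)^{1/4}.$$

So $E(S)\ge e^{-C\beta^2}|S|^3$. By SI-0 there is a subgroup $U$ of codimension at most $\log_2m+C\beta^2$, and a subset $S'\subseteq S$ of density at least $e^{-C\beta^2}$ in a coset of $U$.

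The average of $\rho_A$ on $S'$ still has modulus above $\delta$. Thus the set $A'$ of operators in $A$ whose average on $S'$ has modulus at least $\delta/2$ satisfies $|A'|\ge\delta m/2$. By Chang's lemma, their restrictions to $U$ have rank at most $C\beta^{10}$. Adding the codimension of $U$ gives $n_{A'}\le\log_2m+C\beta^{10}$, and hence $\chi(A')\le C\beta^{14}$. ∎

### The partition

Proceed in rounds $j=0,1,\dots$ while $4^j\le\sqrt m$. In round $j$, remove pieces given by Lemma 2 with $\beta=4^j$ until the remainder $R_j$ satisfies $\sum_{R_j}z_\mu\le3m4^{-j}$. Then

$$|R_j|\le\#\{\mu:z_\mu\le2^{-j}\}+3m2^{-j}.$$

Split the last remainder into singletons, each of cost $2m$. An operator belonging to exactly $j$ of the remainders lies in a piece of cost at most $C4^{14j}$. Therefore

$$m\Lambda\le Cm+28\log2\sum_j|R_j|\le Cm+28\sum_\mu\log^+\frac1{z_\mu}.$$

With (4), this completes Theorem 1.

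In an optimal partition, Markov's inequality shows that pieces of cost above $t=e^{28(D+C)/\epsilon}$ contain at most $\epsilon m$ operators. Every other piece has at least $m/t$ operators and rank at most $\log_2m+t$. Their spans prove Theorem 2(a). ∎

## SI-3. The complexity of localized models

**Lemma 3.** *If $a_{s_1}+\dots+a_{s_d}$ takes $N$ distinct values, then $e^{c_{\mathcal M}}\le C^mm^{-m/2}N$.*

*Proof.* Write (1) as $1/d!$ times a sum over ordered tuples. Group the tuples with nonzero determinant by their sum and by the dyadic range $[D,2D)$ of the modulus of that determinant. These moduli lie in $[1,d^{d/2}]$, so there are at most $d^2N$ groups.

Fix a group, and let $q$ be the law of a uniform entry of a uniform tuple in it. By subadditivity of entropy, the group has at most $\exp(-d\sum q\log q)$ elements. The product $\prod_ip_g(s_i)$ is constant on the group, so it equals $\exp(d\sum q\log p_g)$. The group therefore contributes at most $4D^2e^{-d\,\mathrm{KL}(q\|p_g)}/d!$ to (1).

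Now $\sum q|\log(p_g/q)|\le\mathrm{KL}(q\|p_g)+2$. By Jensen's inequality, the square root of the contribution is at most $2De^d/\sqrt{d!}$ times the group average of

$$\exp\Big(-\frac12\sum_i|g_0+g\cdot\phi(s_i)-\log q(s_i)|\Big),\qquad g_0=-\log Z(g).$$

The logarithm of this expression is $d/2$-Lipschitz in $g_0$. Its value is thus at most $d/4$ times its integral over $g_0$. Its integral over $(g_0,g)$ is at most $4^d/D$, by a linear change of variables.

Each group consequently contributes at most $d(4e)^d/\sqrt{d!}$ to the Fisher volume. Summing over groups proves the lemma. ∎

Under the hypothesis of Theorem 2(b), each covering model divides $\mathcal S$ into at most $2^td$ cells on which its operators are constant. The sum $\sum_ia_{s_i}$ is determined by the histograms on these partitions. Hence $N\le(e(2^t+1))^{td}$, which proves Theorem 2(b). ∎

## SI-4. Even models: profiles with almost equal averages

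Small $n$ is absorbed in the constant of Theorem 3. If $\Theta n^8d\ge Q$, the theorem follows from (3) and the fact that a face is determined by at most $d$ vertices. From now on, $\mathcal M$ is $\Theta$-even, $n$ is large, and

$$T_*:=\Theta n^8d<Q .$$

### Large sets of states see almost every direction

For $y:\mathcal S\to\mathbb R$, put $\Sigma(y)=\sum_sy(s)a_sa_s^{\mathsf T}$. For a set $Y$, write $\Sigma(Y)=\Sigma(1_Y)$. The off-diagonal entries of $\Sigma(y)$ are Fourier coefficients of $y$, each occurring at most $\Theta d^2/Q$ times. Parseval's identity gives

$$\Big\|\Sigma(y)-\Big(\sum y\Big)I\Big\|_F^2\le\Theta d^2\sum y^2.\tag{5}$$

For $1\le T\le Q$, write $k=\Theta d^2/T$; evenness implies $k\ge2$. By (5),

$$0\le y\le1,\ \sum y\ge\frac T2\quad\Longrightarrow\quad\text{all but }8k\text{ eigenvalues of }\Sigma(y)\text{ are at least }\frac12\sum y.\tag{6}$$

The exceptional directions depend on $y$, and their eigenvalues can be extremely small. The next lemma controls them. For $F\in\mathbb R^d$, define the *profile* $w_F=\max(F,0)$ and the vector $b(F)=\sum_sw_F(s)a_s$.

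**Lemma 4.** *Let $1/Q\le\alpha\le1$, and let $W\subseteq\mathcal S$ have $|W|\le T/\alpha$. Let $\mathcal C\subset\mathbb R^d$ be finite and nonempty. Suppose each $F\in\mathcal C$ has $w_F\le1$, $\operatorname{supp}w_F\subseteq W$ and $\sum w_F\ge T$. Suppose distinct members satisfy*

$$|b(F)-b(F')|\le Q^{-5},\qquad\|w_F-w_{F'}\|_\infty\ge Q^{-1}.$$

*Then $\log|\mathcal C|\le Ckn^8\alpha^{-4}$.*

The rest of this section proves the lemma, by identifying a uniform random $F\in\mathcal C$ with few questions.

### The questions

Put $\eta=Q^{-3}$, $\delta=\alpha/(100n)$ and $\lambda=\delta/e$. Choose $0<\epsilon_0\le1$ with $\epsilon_0|F|^2\le1$ on $\mathcal C$. Independently of $F$, draw thresholds $\theta_s=\delta(2n-\zeta_s)$, where the $\zeta_s$ are independent standard exponentials.

After $j$ answers, let $\mathcal C_j$ be the set of members consistent with them, and let $\bar w_j$ be their average profile. The *live* states are

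$$A_j=\{s\in W:\bar w_i(s)\ge\theta_s\text{ for all }i\le j\}.$$

We also keep a set $N_j$ of *named* states, initially empty. Define

$$\|h\|_j^2=\epsilon_0|h|^2+\sum_{s\in A_j\cup N_j}h(s)^2,$$

and let $\|\cdot\|_j^*$ be the dual norm. Apply the first applicable rule below, resolving all choices in a fixed way.

1. If $|A_j|<T/2$, stop.
2. *Test.* Suppose the profile of some member of $\mathcal C_j$ is positive at a state with $\|a_s\|_j^*>Q^2$. Ask for a state maximizing $\|a_s\|_j^*$ on $\operatorname{supp}w_F$. If the maximum exceeds $Q^2$, this state is revealed and named. Otherwise the answer is "none".
3. *Measurement.* Suppose some $v=b(F')-b(F'')$, with $F',F''\in\mathcal C_j$, has $\|v\|_j^*>\eta$. Choose $h$ with $\|h\|_j=1$ and $h\cdot v=\|v\|_j^*$. If this is the $i$th measurement, ask for $h\cdot b(F)$ rounded down to a multiple of $Q^{-5}/i$.
4. Stop.

States of $A_j\cup N_j$ have dual norm at most $1$, so a newly named state lies outside this union. Between two tests, $A_j$ shrinks or $N_j$ grows. There are therefore at most $2Q+1$ tests. Every measurement splits $\mathcal C_j$, so the stopping time $\tau$ is bounded. At a measurement $|h\cdot b(F)|\le Q^3$, so the $i$th one has at most $3iQ^8$ possible answers.

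### The questions usually identify $F$

A state ceases to be live only when its conditional mean profile is below $\alpha/50$. Hence $|A_0|\ge T/2$, and

$$\mathbb E\sum_{s\notin A_\tau}w_F(s)\le\frac T{50}.$$

Call the run *good* if $\sum_{A_\tau}w_F\ge T/2$ and all $\theta_s\ge\delta$. This has probability at least $1-\frac1{25}-Qe^{1-2n}\ge\frac34$.

A good run stops by rule 4. Let $L=\max_{F'\in\mathcal C_\tau}\|F'\|_\tau$, and write $F'_-=\max(-F',0)$. For $F',F''\in\mathcal C_\tau$,

$$\sum(w_{F'}-w_{F''})^2+\sum w_{F''}F'_-\le(F'-F'')\cdot(b(F')-b(F''))\le2L\eta.\tag{7}$$

Choose $F'$ attaining $L$ and average over $F''$. Since $\bar w_\tau\ge\delta$ on $A_\tau$, we get $\sum_{A_\tau}F'_-\le2L\eta/\delta\le L/2$. On named states $F'$ is positive. Thus $L\le1+\sqrt Q+L/2$, and $L\le4\sqrt Q$.

The right side of (7) is now below $Q^{-2}$. By the separation hypothesis, $\mathcal C_\tau=\{F\}$.

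### A potential

We use a truncated version of the log-determinant potential familiar from online learning. For $G\succ0$ and $H\succeq0$, let $\xi_i$ be the eigenvalues of $GH$, and put

$$\Phi(G,H)=\sum_i\log\frac{\xi_i+1}{\xi_i+\eta}=\int_\eta^1\sum_i\frac u{\xi_i+u}\,\frac{du}u .$$

It is nonnegative and decreasing in each matrix. If all but $8k$ of the $\xi_i$ are at least $T/4$, then

$$\sum_i\frac u{\xi_i+u}\le12k\quad(0<u\le1),\qquad\Phi\le25kn.\tag{8}$$

Also $\Phi=\log\det(H+G^{-1})-\log\det(H+\eta G^{-1})$. The matrix determinant lemma and Cauchy–Schwarz give, for $v\ne0$,

$$\Phi(G,H)-\Phi(G,H+hh^{\mathsf T})\ge\log\frac{(h\cdot v)^2}{v^{\mathsf T}(H+\eta G^{-1})v\;(1+h^{\mathsf T}Gh)}.\tag{9}$$

### Few states are named

Fix a good run. Put $Y=\operatorname{supp}w_F$ and $P=\epsilon_0I+\Sigma(Y)\preceq2QI$. Since $|Y\cap A_\tau|\ge T/2$, (6) and (8) bound the initial value of

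$$\Phi\big(P^{-1},\,2Q\,\Sigma((Y\cap A_\tau)\cup N_j)\big)$$

by $25kn$.

Suppose $s$ is named at time $j$, and put $L=\|a_s\|_j^*>Q^2$. Choose $v$ with $\|v\|_j=1$ and $v(s)=L$. By maximality, $|v|\le L$ on $Y$, so $v^{\mathsf T}Pv\le2QL^2$. Also $a_s^{\mathsf T}P^{-1}a_s\le1$. Apply (9) with $h=\sqrt{2Q}\,a_s$. The potential drops by at least

$$\log\frac1{(L^{-2}+\eta)(1+2Q)}\ge1 .$$

A good run therefore names at most $25kn$ states.

### Every live state may survive

Let $Z$ be the last of the sets $A_0,\dots,A_\tau$ having at least $T/2$ elements. Write $\mathbb P_j$ and $\mathbb E_j$ for conditioning on the answers and live sets up to time $j$. Put $x_j(s)=\mathbb P_j(s\in Z)$. This is a martingale with $\sum x_j\ge T/2$. We claim that

$$\lambda1_{A_j}\le x_j\le1_{A_j}\qquad(j<\tau).\tag{10}$$

A history restricts $F$ to $\mathcal C_j$ and each threshold to an interval, so these variables remain conditionally independent. For $s\in A_j$ the restriction is $\theta_s\le\min_{i\le j}\bar w_i(s)$. By memorylessness, $\theta_s\le\bar w_j(s)-\delta$ with conditional probability at least $1/e$.

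Given also all thresholds, $(\bar w_i(s))_{i\ge j}$ is a martingale in $[0,1]$. By optional stopping, it never falls below $\bar w_j(s)-\delta$ with probability at least $\delta$. When both events occur, $s\in A_\tau\subseteq Z$. This proves the lower bound in (10). The upper bound holds because $Z\subseteq A_j$.

### Few measurements are made

Put

$$G_j=\epsilon_0I+\Sigma(x_j)+\Sigma(N_j),\qquad H_j=I+\sum hh^{\mathsf T},$$

where the sum runs over measurements among the first $j$ questions. The matrix $H_{j+1}$ is known at time $j$. By (6) and (8), $\Phi(G_0,H_0)\le25kn$.

*A measurement lowers the potential.* By (10), $\lambda\|h\|_j^2\le h^{\mathsf T}G_jh\le\|h\|_j^2$ for all $h$. The vector $v$ of rule 3 satisfies

$$v^{\mathsf T}H_jv\le Q^{-10}\Big(1+\sum_ii^{-2}\Big)\le\eta\,(\|v\|_j^*)^2 .$$

Hence (9) gives, at every measurement,

$$\Phi(G_j,H_j)-\Phi(G_j,H_{j+1})\ge\log\frac\lambda{4\eta}\ge1.\tag{11}$$

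*Updating $G_j$ costs only a second-order term.* Let $\|D\|_{(k)}^2$ be the sum of the $\lceil12k\rceil$ largest squared singular values of $D$. This defines a unitarily invariant norm. For $j<\tau$, put

$$D_j=G_j^{-1/2}\,\Sigma(x_{j+1}-x_j)\,G_j^{-1/2}.$$

We claim that

$$\mathbb E_j\Phi(G_{j+1},H_{j+1})\le\Phi(G_j,H_{j+1})+3n\,\mathbb E_j\|D_j\|_{(k)}^2.\tag{12}$$

By monotonicity we may replace $G_{j+1}$ with $G'=G_j+\Sigma(x_{j+1}-x_j)$. Fix $u\in[\eta,1]$ and put

$$K=uH_{j+1}^{-1},\qquad R=(G_j+K)^{-1/2},\qquad K'=RKR,\qquad D=R(G'-G_j)R .$$

In an eigenbasis of $D$, with eigenvalues $\sigma_i$,

$$\operatorname{tr}K(G'+K)^{-1}=\operatorname{tr}K'-\operatorname{tr}K'D+\sum_i\omega_i\sigma_i^2,\qquad\omega_i=\frac{K'_{ii}}{1+\sigma_i}.$$

The linear term has conditional mean zero. Since $K'\preceq I+D$, we have $0\le\omega_i\le1$. The sum of the $\omega_i$ equals the left side, which is at most $12k$ by (6) and (8). The last term is thus at most $\|D\|_{(k)}^2\le\|D_j\|_{(k)}^2$. Integration against $du/u$ proves (12).

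*The second-order terms have a small sum.* We compare all of them with one quadratic form attached to $Z$, in the spirit of decoupling [18]. Let $\Pi$ be the orthogonal projection of $\mathbb R^Z$ onto $\{f|_Z:f\in\mathbb R^d\}$. For $y:\mathcal S\to\mathbb R$ with mean $\bar y$ on $Z$, put

$$\Psi_Z(y)=\|\Pi\operatorname{diag}(y-\bar y)\Pi\|_F^2+13k\,\bar y^2 .$$

Then

$$\|\Pi\operatorname{diag}(y)\Pi\|_{(k)}^2\le2\Psi_Z(y),\qquad\Psi_Z(y)\le Ck\|y\|_\infty^2.\tag{13}$$

The first bound is the triangle inequality. For the second, take orthonormal eigenvectors $u_i$ of $\Sigma(Z)$ with eigenvalues $\ell_i>0$. The functions $u_i/\sqrt{\ell_i}$ form an orthonormal basis of the range of $\Pi$. In this basis, the matrix in the definition of $\Psi_Z$ has entries

$$u_i^{\mathsf T}\,\Sigma((y-\bar y)1_Z)\,u_l\big/\sqrt{\ell_i\ell_l}.$$

By (5), the entries with $\ell_i,\ell_l\ge|Z|/2$ have squared sum at most $8k\|y\|_\infty^2$. By (6), the others lie in at most $8k$ rows and $8k$ columns, each of norm at most $2\|y\|_\infty$. This proves (13).

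For any $y$ fixed at time $j<\tau$, we have $\Sigma(x_jy)=\mathbb E_j\Sigma(y1_Z)$. Moreover $G_j\succeq\lambda\Sigma(Z)$. Jensen's inequality and (13) give

$$\|G_j^{-1/2}\Sigma(x_jy)G_j^{-1/2}\|_{(k)}^2\le2\lambda^{-2}\,\mathbb E_j\Psi_Z(y).\tag{14}$$

Let $y_j=(x_{j+1}-x_j)/x_j$ on $A_j$, and zero elsewhere. Let $V_j=\mathbb E_j[y_jy_j^{\mathsf T}]$. Apply (14) to each possible value of $y_j$, treated as a fixed vector, and average with its conditional probability. Identifying $\Psi_Z$ with its matrix, we get

$$\mathbb E_j\|D_j\|_{(k)}^2\le2\lambda^{-2}\,\mathbb E_j\operatorname{tr}(\Psi_ZV_j).$$

Put $V=\sum_{j<\tau}V_j$. For fixed $Z$ and $V$, evaluate (13) on a centred Gaussian vector of covariance $V$. This gives $\operatorname{tr}(\Psi_ZV)\le Ckn\max_sV_{ss}$.

By (10), $\lambda^2V_{ss}$ is at most the predictable quadratic variation $U_s$ of $x_j(s)$. At every time the remaining variation has conditional mean at most $1$. Expanding $U_s^r$ over ordered times therefore gives $\mathbb EU_s^r\le r!$. Hence $\mathbb Ee^{U_s/2}\le2$ and $\mathbb E\max_sU_s\le Cn$. Altogether,

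$$\mathbb E\sum_{j<\tau}\|D_j\|_{(k)}^2\le Ckn^2\lambda^{-4}.$$

Summing (11) and (12), and using $\Phi\ge0$, we find that the expected number of measurements is at most $Ckn^7\alpha^{-4}$.

### Counting the answers

With probability at least $1/2$, the run is good and has at most $\ell=Ckn^7\alpha^{-4}$ measurements. Fix thresholds for which this holds for at least half of $\mathcal C$.

Each such member is determined by its measurement answers, its named states, and the indices of the tests that named them. Since $\log\ell\le Cn$, each of these items takes at most $e^{Cn}$ values. Hence $\log|\mathcal C|\le Cn(\ell+kn)$, which proves Lemma 4. ∎

## SI-5. The complexity of even models

For $f\in\mathbb R^d$ with $\max_sf(s)=0$, write $\mathcal S_f(u)=\{s:f(s)\ge-u\}$ and $f^\flat=\max(f,-1)$.

### Covering the top of a Hamiltonian

**Lemma 5.** *Let $4\le T\le Q$, $4/Q\le\alpha\le1$, $8/Q\le\epsilon\le1$ and $|W|\le T/\alpha$. The functions $f^\flat$ with $|\mathcal S_f(1)|\ge T$ and $\mathcal S_f(4)\subseteq W$ have an $\epsilon$-net in $\|\cdot\|_\infty$ whose logarithmic size is at most*

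$$Cd\log(n/\epsilon)+Ckn^8\alpha^{-4}.$$

*Proof.* Take a maximal family of such $f$ whose truncations are more than $\epsilon$ apart, and let $N$ be its size. Let $\mathcal K=\operatorname{conv}\{\pm a_s\}$. It contains the Euclidean unit ball, and its polar is $\{h:\|h\|_\infty\le1\}$. Its support function has spherical mean at most $C\sqrt n$, by the Gaussian maximum bound. Hence $\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal K^\circ\le(Cn)^d$.

For each $f$ in the family, consider $F=(f+3)/4+h$ with $h\in\frac\epsilon{16}\mathcal K^\circ$. The profile $w_F$ is at most $1$, is supported in $W$, and is at least $1/4$ on $\mathcal S_f(1)$. Profiles arising from different $f$ are at least $\epsilon/8$ apart.

Split the values of $h$ according to the integer $0\le i\le n$ with $2^i\le\sum w_F<2^{i+1}$. On each part, apply the map

$$h\longmapsto2^{-i}b(F)+Q^{-6}h\ \in3\mathcal K .$$

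This map is piecewise affine. It is injective, being the gradient of a strictly convex function. Its derivative is almost everywhere $2^{-i}\Sigma(\operatorname{supp}w_F)+Q^{-6}I$. The support has at least $\max(T,2^i)$ elements, so by (6) the determinant is at least $2^{-d}Q^{-48k}$.

Compare the total volume of the images with that of $3\mathcal K$. For some $i$, one point lies in the images of at least $NQ^{-48k}(\epsilon/Cn)^d$ different $f$. The corresponding vectors $b(F)$ are within $Q^{-5}$ of each other. Lemma 4, applied with $T/4$ and $\alpha/4$, bounds their number and proves the claim. ∎

### Descending to small sets of states

Put $T_j=T_*(Q/T_*)^{(4/5)^j}$. Choose $j_*\le C\log n$ with $T_{j_*}\le2T_*$, and put $\epsilon=8^{-j_*-1}$. For $j\le j_*$ we construct families $\mathcal N_j$ of functions on $\mathcal S$, with $\log|\mathcal N_j|\le C(j+1)d\log n$, that have the following property:

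> If $u>0$ and $|\mathcal S_f(u)|\ge T_j$, there are $v\in[u,8^ju]$ and $\tilde f\in\mathcal N_j$ with $\|(f/v)^\flat-\tilde f\|_\infty\le\epsilon$.

Let $\mathcal W_j$ be the family of nonempty superlevel sets of members of $\mathcal N_j$, so $|\mathcal W_j|\le Q|\mathcal N_j|$. Since $\epsilon v\le u/8$, the set $W=\{v\tilde f\ge-3u/4\}\in\mathcal W_j$ then satisfies

$$\mathcal S_f(u/2)\subseteq W\subseteq\mathcal S_f(7u/8).\tag{15}$$

For $j=0$, apply Lemma 5 with $W=\mathcal S$, $T=Q$ and $\alpha=1$. Here $kn^8\le d$.

For $j\ge1$, add to $\mathcal N_{j-1}$ the net of Lemma 5 for every $W\in\mathcal W_{j-1}$ with $|W|<T_{j-1}$. Use $T=T_j$ and $\alpha=T_j/T_{j-1}$. These choices give $kn^8\alpha^{-4}=d$, so the size bound holds.

To check the property, let $u_*$ be the least depth with $|\mathcal S_f(u_*)|\ge T_{j-1}$. If $u_*\le8u$, use $\mathcal N_{j-1}$ at depth $8u$. Otherwise, (15) at depth $u_*$ gives $W\in\mathcal W_{j-1}$ with $\mathcal S_f(4u)\subseteq W$ and $|W|<T_{j-1}$. The net attached to $W$ approximates $(f/u)^\flat$.

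From now on $T=T_{j_*}$ and $\mathcal W=\mathcal W_{j_*}$. Thus

$$\log|\mathcal W|\le Cd\log^2n,\qquad T\le2\Theta n^8d,\qquad2\le k\le d/n^8 .$$

### Integration

Let $f=g\cdot\phi-\max_sg\cdot\phi(s)$, so that $p_g\le e^f$. Put $u_0=16\log Q$. We divide the parameters into two cases, and attach a set $W\in\mathcal W$ to each $g$.

*Spread distributions: $|\mathcal S_f(u_0)|\ge T$.* By (15) at depth $2u_0$, some $W\in\mathcal W$ has $|W|\ge T$ and $-2u_0\le f\le0$ on $W$. Fix this $W$.

By (6) and interlacing, the covariance of $\phi$ under the uniform law on $W$ has $l\le8k+1\le m/n$ eigenvalues below $1/2$. Let $U$ be the span of their eigenvectors. The variance of $f$ on $W$ is at most $u_0^2$, so the component of $g$ orthogonal to $U$ has norm at most $\sqrt2u_0$.

Fischer's inequality and $\operatorname{tr}\mathbb J\le m$ give $\det\mathbb J\le e^l\det\mathbb J_U$, where $\mathbb J_U$ is the block on $U$. Integrate along $U$ using (3), and then over the ball in $U^\perp$. The parameters attached to $W$ have Fisher volume at most

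$$Ce^{l/2}Q^{l+1}\Big(\frac{Cu_0}{\sqrt m}\Big)^{m-l}\le(Cn)^mm^{-m/2}.$$

*Concentrated distributions: $|\mathcal S_f(u_0)|<T$.* Apply (15) at the least depth containing $T$ states. It gives $W\in\mathcal W$ with $|W|<T$ and $p_g\le Q^{-8}$ outside $W$. Fix this $W$.

Bound the square root of (1) by the sum of the square roots of its terms. For a term $S$, put $q=p_g(\cdot\mid S)$. Then $\sqrt{p_g(s)}\le q_s^{1/2}$ on $S\cap W$, and $\sqrt{p_g(s)}\le Q^{-2}q_s^{1/4}$ on $S\setminus W$. If $|S\setminus W|=r$, (2) bounds the integral of this term by

$$\frac{4^dQ^{-2r}}{\Gamma(d/2-r/4)}\le C^dd^{-d/2}Q^{-r}.$$

There are at most $\binom{|W|}{d-r}Q^r$ such terms. The parameters attached to $W$ therefore have Fisher volume at most $(CT/d)^dd^{-d/2}$.

Summing both cases over $\mathcal W$ gives

$$c_{\mathcal M}\le-\frac m2\log m+d\log\Theta+Cd\log^2n .$$

Since $d\le2m$, this is the first assertion of Theorem 3.

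Finally, the states on a nonempty face of $\mathcal F$ form a set $\mathcal S_f(0)$. If this set has at least $T$ elements, (15) with small $u$ shows that it belongs to $\mathcal W$. Otherwise it lies in some $W\in\mathcal W$ with $|W|<T$, and the face is determined by at most $d$ states of $W$. There are thus at most $2|\mathcal W|(eT/d)^d$ faces. ∎
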